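# The Order of Coercivity of Cubic Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial $f$ of degree at most three with rational coefficients is considered over the set $D$ of integer points of a rational polyhedron of arbitrary dimension. When $D$ is infinite and $f$ is bounded below on $D$, the exponent of the slowest growth of $f$ on $D$ is shown to be a rational number which can be computed from the data. The exponents that occur are exactly $2$, $3$ and the rationals in $[0,1]$. The exponent is positive if and only if $f$ is coercive on $D$. In that case the number of feasible points with $f\le T$ is $T^{\rho+o(1)}$, with $\rho$ rational and computable. It follows that coercivity, strict coercivity, supercoercivity and $k$-supercoercivity ($k\geq1$ rational) are decidable for these problems, whereas the first two are undecidable in degree four.

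**Key words.** coercivity – integer programming – cubic polynomials – growth at infinity – Subspace Theorem

**AMS Math. Subj. Class.** 90C10, 90C26, 11J87

## 1. Introduction

Cambini and Carosi [7] organized the study of minimum points over a closed unbounded set around a scale of growth conditions, running from semicoercivity to $k$-supercoercivity. They wanted verifiable conditions for feasible regions beyond the polyhedral and asymptotically linear ones treated by Auslender [3]. Their results leave a basic question: given a problem, can one determine where it lies on this scale?

For polynomial problems in real variables, quantifier elimination gives a positive answer. The order of growth has been studied by Bajbar and Stein [4] and Phạm [16], and the complexity of testing coercivity by Ahmadi and Zhang [1]. For the integer points of a polyhedron these methods do not apply, and from degree four on the question runs into Hilbert's tenth problem (compare Jeroslow [13]).

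Degree three is the borderline case. Cubic integer programs in the plane were solved by Del Pia, Hildebrand, Weismantel and Zemmer [10]. In arbitrary dimension, Del Pia [9] characterized unboundedness by means of half-lines, and an algorithm deciding unboundedness is given in [22]. This settles semicoercivity, the lowest step of the scale. The next steps are of a different nature, because they depend on how closely integer points approach irrational subspaces.

In this paper we settle the rest of the scale for cubic integer programs with rational data, in every dimension. For an objective bounded below on an infinite feasible set, we prove that its order of coercivity is rational and computable. When the order is positive, so is the exponent which counts the points of the level sets (Theorem 1). We then show that this one number determines all the coercivity concepts (Theorems 2 and 3). In particular, a coercive cubic always grows at least like a positive power of the norm. Finally, we find all the values of the order (Theorem 4). We give no bound on the running time, and the algorithm does not locate a minimum point.

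The proofs first cut the problem into pieces on which the objective has nonnegative coefficients in suitable algebraic coordinates. The Subspace Theorem then reduces the growth on each piece to linear programming. That theorem cannot distinguish bounded growth from growth slower than every power. To separate the two, we show that order zero forces a one-parameter group of symmetries, and we approximate this group by units of number fields. The model for this last step is Schmidt's theorem on norm forms [17]. For products of linear forms, the related counting problem was solved by Thunder [19].

## 2. Preliminaries

A *cubic* is a polynomial of degree at most three. We consider the problem

$$P_D:\qquad \min f(x),\quad x\in D=P\cap\mathbb Z^n,$$

where $f$ is a cubic with rational coefficients and $P\subseteq\mathbb R^n$ is a rational polyhedron. We write $g_j$ for the homogeneous part of degree $j$ of a polynomial $g$, $\partial_y$ for the derivative along $y$, and $Q_\infty$ for the recession cone of a polyhedron $Q$. The symbols $\ll$ and $\asymp$ denote inequality and equality up to positive constant factors. In the next two definitions, limits are taken as $\|x\|\to\infty$ in $D$.

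**Definition 1** ([7]). On $D$, the function $f$ is

i) *coercive* if $f(x)\to+\infty$;

ii) *$k$-supercoercive*, for $k\ge1$, if $\liminf f(x)/\|x\|^k>0$, and *strictly coercive* if this holds with $k=1$;

iii) *supercoercive* if $f(x)/\|x\|\to+\infty$.

Each of these properties implies that $f$ is bounded below on $D$. The values of $f$ on $D$ have a common denominator. Hence, for $D\ne\emptyset$, lower boundedness is equivalent to the existence of a minimum point, and so to semicoercivity [7, Theorem 4].

**Definition 2.** The *order of coercivity* of $f$ on $D$ is

$$\kappa(f,D)=\liminf\frac{\log\max\{f(x),1\}}{\log\|x\|},$$

with $\kappa(f,D)=+\infty$ if $D$ is finite.

The order does not change when a constant is added to $f$. The order on a finite union is the least of the orders on its members. The integer points of a rational hyperplane, if there are any, form an affine copy of $\mathbb Z^{n-1}$, and this identification preserves the order. All our inductions on $n$ use these facts.

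**Example 1.** Let $f=u^3+2v^3+4z^3-6uvz$ and $P=\mathbb R^3_+$. This is the norm of $u+v\sqrt[3]2+z\sqrt[3]4$. It is positive on $D\setminus\{0\}$, so it grows cubically along every rational half-line of $P$. However, $f=1$ at the coefficient vectors of all the powers of $1+\sqrt[3]2+\sqrt[3]4$, so $f$ is not coercive. Cubic norm equations are also used in [21].

We shall use the following known result.

**Proposition 1** (Del Pia [9, Propositions 4 and 5]). *The cubic $f$ is bounded below on $D$ if and only if it is bounded below on every half-line of $P$ starting in $D$.*

Let us now introduce the arithmetic tools. Let $e_1,\dots,e_N$ be a basis of $V=\mathbb R^N$ with algebraic coordinates, and let $\ell_1,\dots,\ell_N$ be the dual basis. For $w\in\mathbb R^N$ and $t\ge1$ put

$$\bar w=w_1+\dots+w_N,\qquad \|v\|_t=\max_i t^{-w_i}|\ell_i(v)|.$$

Let $\lambda_1(t)\le\dots\le\lambda_N(t)$ be the successive minima of $\mathbb Z^N$ for this norm.

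Give $\ell_i$ the *weight* $w_i$ and $e_i$ the weight $-w_i$, and let weights add in products. The weight $w(\Psi)$ of a nonzero tensor is the largest weight occurring in its expansion. Thus the norm of $\Psi$ induced by $\|\cdot\|_t$ is $\asymp t^{w(\Psi)}$. The weight $w(U)$ of a subspace $U$ is the weight of the exterior product of a basis of $U$, and $w(\{0\})=0$.

**Proposition 2** (Parametric Subspace Theorem; see [12] and, in this form, [5, Theorem 3]). *There are $\mu_1\le\dots\le\mu_N$ such that $\lambda_i(t)=t^{\mu_i+o(1)}$ as $t\to\infty$. If $\mu_r<\mu_{r+1}$, then for all large $t$ the first $r$ minima are attained in a fixed rational subspace of dimension $r$.*

From the geometry of numbers [8] we use the following facts.

- The product of the successive minima of a lattice is comparable to its covolume in the given norm (Minkowski). There is a basis whose norms are comparable to the minima.
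- The last minimum is comparable to the inverse of the first minimum of the dual lattice in the dual norm (Mahler).
- A symmetric convex body contains $\gg\operatorname{vol}$ integer points. It contains $\ll\operatorname{vol}$ of them if they span the space.

We also use Liouville's inequality: for a linear form $\ell$ with algebraic coefficients there is $d$ such that $|\ell(v)|\gg\|v\|^{-d}$ whenever $v$ is integral and $\ell(v)\neq0$.

## 3. Cubic functions on polyhedra

If $g$ is a cubic and $g_3(y)=0$, then

$$g(x+ty)=g(x)+t\,b_y(x)+t^2a_y(x),\qquad b_y=\partial_yg,\quad a_y=\tfrac12\partial_y^2g. \tag{1}$$

Here $a_y$ is affine and constant along $y$.

The first lemma belongs to the circle of ideas of the cubic Frank–Wolfe theorem [2, 14]. Its second statement is known (see [9, Section 1]).

**Lemma 1.** *Let a real cubic $g$ be bounded below on every half-line of a polyhedron $Q$.*

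*i) If $x_m\in Q$, $\|x_m\|\to\infty$ and $x_m/\|x_m\|\to y$, then $\partial_yg(x_m)\ge0$ for large $m$.*

*ii) The function $g$ is bounded below on $Q$.*

*Proof.* i) We have $g_3\ge0$ on $Q_\infty$. If $g_3(y)>0$, then $\partial_yg(x_m)/\|x_m\|^2\to3g_3(y)>0$.

Otherwise write $a=a_y$ and $b=b_y$. By (1), $a\ge0$ on $Q$. We claim that for some $C$

$$b(p)\ge-C\,a(p)(1+\|p\|)\qquad(p\in Q). \tag{2}$$

Let $\Phi$ be the face of $Q$ on which $a$ is least. If $a=0$ on $\Phi$, then $b\ge0$ on $\Phi$ by (1). Suppose that $a>0$ on $\Phi$. For $e\in\Phi_\infty$ and $t\ge0$ we have $0\le g_3(e+ty)=g_3(e)+tb_2(e)$, so $b_2\ge0$ on $\Phi_\infty$. Since $\Phi$ is the sum of a polytope and $\Phi_\infty$, (2) holds on $\Phi$ in this case too. By Hoffman's error bound, any $p\in Q$ is at distance $\ll a(p)$ from $\Phi$. As $\nabla b$ grows at most linearly, (2) follows on $Q$.

Fix a small $\varepsilon>0$ and put $p_m=x_m-(1-\varepsilon)\|x_m\|y$. For large $m$, the point $p_m$ satisfies each inequality defining $Q$, and $1+\|p_m\|\le2\varepsilon\|x_m\|$. Therefore

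$$b(x_m)=b(p_m)+2(1-\varepsilon)\|x_m\|a(p_m)\ge2(1-\varepsilon-C\varepsilon)\|x_m\|a(p_m)\ge0 .$$

ii) Suppose not. Let $x_m$ have least norm among the minimum points of $g$ on $Q\cap\{\|x\|\le m\}$. Along a subsequence, $\|x_m\|\to\infty$ and $x_m/\|x_m\|\to y$. For large $m$, the point $x_m-y$ lies in $Q$ and has smaller norm than $x_m$. By i) and the mean value theorem, $g(x_m-y)\le g(x_m)$, a contradiction. ∎

The next lemma removes all cancellation from a nonnegative cubic form, even when the form has zeros. Simplicial subdivisions of this kind are used for quadratic forms in [6].

**Lemma 2.** *Let finitely many real forms of degree at most three be nonnegative on a polyhedral cone $K$. Then $K$ is a finite union of simplicial cones on each of which all these forms have nonnegative coefficients, in the coordinates given by the generators.*

*Proof.* We use induction on $\dim K$, the case $K=\{0\}$ being trivial. After cutting $K$ by the orthants, we may assume that a linear form $h$ is positive on $K\setminus\{0\}$. By compactness, it suffices to cover a neighborhood in $K$ of a given unit vector $y\in K$.

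Let $G$ be one of the forms. By Lemma 1 i) and homogeneity, $\partial_yG\ge0$ on a polyhedral cone which is a neighborhood of $y$ in $K$. Repeating the argument, we get such a cone $K'$ on which all the forms $\partial_y^jG$, $0\le j\le 3$, are nonnegative, for every $G$.

For each face $\Phi$ of $K$ with $y\notin\Phi$, put
$$\Phi'=\{u+Rh(u)y:u\in\Phi\},$$
where $R$ is so large that $\Phi'\subseteq K'$. The vector $y$ lies in the span of neither $\Phi$ nor $\Phi'$. Every $x\in K$ can be written as $u+ty$, with $t\geq0$ and $u$ in such a face. If $x$ is close to $y$, then $(u,t)$ is close to $(0,1)$, and so $x\in\Phi'+\mathbb R_+y$.

Apply the induction hypothesis to $\Phi'$ and the forms $\partial_y^jG$, and add the generator $y$ to each resulting cone. Since $G(u+ty)=\sum_j t^j\partial_y^jG(u)/j!$, all coefficients are nonnegative. ∎

**Remark 1.** Lemma 2 has two consequences.

i) The zero set in $K$ of each of the forms is a finite union of polyhedral cones.

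ii) If $K$ is full-dimensional and the data are rational, the simplicial cones can be taken full-dimensional, with algebraic generators, and they can be computed. Indeed, the existence of a covering by $s$ such cones is a first-order sentence over the reals, so Tarski's procedure can be run for $s=1,2,\dots$

A cubic bounded below on $D$ need not be bounded below on $P$, nor on the convex hull of $D$. The following lemma deals with this difficulty.

**Lemma 3.** *Suppose that in problem $P_D$ the function $f$ is bounded below on $D$. Then one can compute finitely many rational polyhedra contained in $P$ and covering $D$, on each of which $f$ is bounded below.*

*Proof.* It is enough to prove existence. One can then enumerate finite families of rational polyhedra, checking the covering by Presburger arithmetic and the other conditions by Tarski's procedure.

We use induction on $n$. Replace $P$ by the convex hull of $D$, which is a rational polyhedron [18]. By induction we may assume that it is full-dimensional.

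A *slab* is a set $\{|u\cdot x|\le R\}$ with $u\in\mathbb Z^n\setminus\{0\}$. Its integer points lie on finitely many rational hyperplanes, where the induction hypothesis applies. The points of $D$ outside finitely many slabs lie in finitely many rational polyhedra which are contained in $P$ and avoid these slabs. By Lemma 1 ii), it therefore suffices to find finitely many slabs such that $f$ is bounded below on each half-line of $P$ starting outside them. We begin with slabs covering the boundary of $P$.

By Proposition 1, $f_3\ge0$ on $P_\infty$. If $y\in P_\infty$ and $f_3(y)=0$, then in (1) we have $a_y\ge0$ on $D$, and so on $P$. Thus either $a_y>0$ in the interior of $P$, or $a_y\equiv0$. In the latter case $b_y\ge0$ on $D$.

Fix an interior point $x_0$ of $P$. The directions still to be considered form the set
$$Y=\{y\in P_\infty:f_3(y)=0,\ a_y(x_0)=0\}.$$
By Remark 1 i), applied twice, $Y$ is a finite union of polyhedral cones. Since $b_y$ is linear in $y$, only their generators matter. It remains to prove the following claim.

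*If a real polynomial $b$ of degree at most two is nonnegative on $D$, then $P\cap\{b<0\}$ is covered by finitely many slabs.*

Slabs along the facets suffice, unless there are points $z_m$ with $b(z_m)<0$ such that $P$ contains the ball of radius $m$ about $z_m$. In that case there are bounded vectors $h_m$ with $z_m+h_m\in\mathbb Z^n$ and $\nabla b(z_m)\cdot h_m\le-\|\nabla b(z_m)\|$. For large $m$,
$$0\le b(z_m+h_m)\le b(z_m)-\|\nabla b(z_m)\|+O(1).$$
Hence the polynomials $b(z_m+h_m+\cdot)$ have bounded coefficients. A limit $b^*$ of them has quadratic part $b_2$ and is nonnegative on $\mathbb Z^n$. So $b_2$ is positive semidefinite; let $L$ be its kernel.

For $e\in L$, the derivative $\partial_eb=\partial_eb^*$ is a constant. Evaluating $b^*$ at integer points near the line $\mathbb Re$ shows that this constant is zero. Thus $\Omega=\{b<0\}$ is open, nonempty, invariant under $L$, and within bounded distance of $L$. If $L$ lies in a rational hyperplane, $\Omega$ lies in a slab.

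Otherwise $L+\mathbb Z^n$ is dense, by Kronecker's theorem, so $\Omega+\mathbb Z^n=\mathbb R^n$. By compactness of $\mathbb R^n/\mathbb Z^n$, a bounded subset $\Omega'\subseteq\Omega$ has the same property. Then $e+\Omega'\subseteq\Omega$ contains an integer point for every $e\in L$. In particular, $b<0$ at an integer point within bounded distance of $z_m$. For large $m$ this point lies in $D$, a contradiction. ∎

## 4. Computation of the order

We call a weight vector $w$ *admissible* if $w(U)\ge0$ for every rational subspace $U\subseteq V^*$. The principle behind the next lemma is due to Vojta [20] and Faltings and Wüstholz [12]; see also [5, 11]. We prove it in the form that we need.

**Lemma 4.** *Given the basis $e_1,\dots,e_N$, one can compute a finite family $\mathcal U$ of nonzero rational subspaces of $V^*$ with the following properties, for every $w$.*

*i) The vector $w$ is admissible if and only if $w(U)\ge0$ for all $U\in\mathcal U$. In that case $\lambda_N(t)\le t^{o(1)}$.*

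*ii) If $w$ is not admissible, there are $U\in\mathcal U$ and $\delta>0$ such that, for large $t$, $U$ vanishes at every $v\in\mathbb Z^N$ with $\|v\|_t\le t^\delta$.*

*Proof.* Apply Proposition 2 to the lattice of integer linear forms with the dual norm. Let $\mu_i^*$ be the exponents, and let $r$ of them be negative. Let $U_w$ be the rational subspace of dimension $r$ in which the first $r$ minima are attained.

By Minkowski's theorem, a rational subspace of dimension $s$ has weight at least $\mu_1^*+\dots+\mu_s^*$, with equality for $U_w$. So $U_w$ minimizes the weight among rational subspaces, and has least dimension among the minimizers. In particular, $w$ is admissible exactly when $r=0$. In that case Mahler's theorem gives $\lambda_N(t)\le t^{o(1)}$.

If $r>0$, then for some $\delta>0$ and all large $t$ the space $U_w$ is spanned by integer forms of dual norm at most $t^{-2\delta}$. At the vectors in ii), these forms take integer values of modulus less than one, so they vanish.

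It remains to compute a finite family containing all the nonzero $U_w$. Let $\sigma$ run over the embeddings into $\overline{\mathbb Q}$ of the number field generated by the coordinates of the $e_i$. For a subspace $U$ of linear forms over $\overline{\mathbb Q}$, let $\tilde w(U)$ be the average over $\sigma$ of its weights in the bases $(\sigma\ell_i)$. This function is Galois invariant and agrees with $w$ on rational subspaces.

It is also submodular. Indeed, let $M=\max w_i$, and let $V^*_\theta$ be spanned by the $\ell_i$ with $w_i\le\theta$. Then
$$w(U)=M\dim U-\int_{-\infty}^M\dim(U\cap V^*_\theta)\,d\theta,$$
and the integrand is supermodular in $U$. The same holds in each conjugate basis.

Consequently the minimizers of $\tilde w$ are closed under intersection. The smallest one is Galois invariant, hence rational, hence equal to $U_w$.

Call the *pattern* of $U$ its dimension together with the list of its vanishing Plücker coordinates in all the bases $(\sigma\ell_i)$. The pattern determines $\tilde w(U)$, so $U_w$ is the only subspace with its pattern. There are finitely many patterns, and they do not depend on $w$. By elimination over $\overline{\mathbb Q}$, compute one subspace for each pattern that occurs. Let $\mathcal U$ consist of those which are rational and nonzero. ∎

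We call $(f,Q)$ a *normal pair* if $Q\subseteq\mathbb R^n$ is a full-dimensional rational polyhedron and $f\ge1$ on $Q$. Lemma 3 and induction on $n$ reduce our questions to normal pairs. We fix one and attach some finite data to it.

Put $N=n+1$ and $\hat x=(1,x)$. Let $\xi$ be the first coordinate of $V=\mathbb R^N$, and let $F$ be the cubic form with $F(\hat x)=f(x)$. Write $Q=\{x:s_j(\hat x)\ge0\ \forall j\}$, where the $s_j$ are integer linear forms which are not multiples of $\xi$. Then $F\ge\xi^3\geq0$ on the cone
$$K=\{\xi\ge0,\ s_j\ge0\ \forall j\}.$$

Cover $K$ as in Remark 1 ii), for the form $F$, and call the simplicial cones *charts*. Scale the generators $e_1,\dots,e_N$ of a chart so that $\xi(e_i)\in\{0,1\}$, and put $J=\{i:\xi(e_i)=1\}$. In the coordinates $\ell_i$, the forms $F$ and $s_j$ have nonnegative coefficients, and $\xi=\sum_{i\in J}\ell_i$.

For each chart, let $W$ be the set of admissible $w$ such that

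- (a) $\max_iw_i=1$ and $\max_{i\in J}w_i=0$;
- (b) for every $j$ there is $i\notin J$ with $s_j(e_i)>0$ and $w_i=w(s_j)\ge0$.

Admissibility gives $\bar w=w(V^*)\ge0$, so $W$ is bounded. By Lemma 4, $W$ is a computable finite union of rational polytopes. On $W$ we have $w(F)\ge0$, because $F(e_i)\ge1$ for $i\in J$.

Choose an integer $c\geq 0$ which is at least $2s_j(e_i)$ for all charts, all $j$ and all $i\in J$. Consider the points $x\in Q\cap\mathbb Z^n$ for which one of the following holds:

- $s_j(\hat x)\le c$ for some $j$;
- $\ell_i(\hat x)=0$ for some coordinate of some chart;
- some member of the family $\mathcal U$ of some chart vanishes at $\hat x$.

These points lie on a computable finite family $\mathcal H$ of rational hyperplanes. The points of $Q\cap\mathbb Z^n$ outside these hyperplanes will be called *ordinary*.

**Lemma 5.** *Let $(f,Q)$ be a normal pair.*

*i) Every sequence of ordinary points $x_m$ with $t_m=\|x_m\|\to\infty$ has a subsequence such that the $\hat x_m$ lie in one chart and, for some $w\in W$,*
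$$\ell_i(\hat x_m)=t_m^{w_i+o(1)},\qquad f(x_m)=t_m^{w(F)+o(1)}.$$

*ii) Let $w\in W$ and $\lambda=\max\{1,\lambda_N(t)\}$. For all large $t$ there are $\gg t^{\bar w}$ points $x\in Q\cap\mathbb Z^n$ with $\|x\|\gg t$ and $f(x)\ll\lambda^6t^{w(F)}$.*

*Proof.* i) Pass to one chart. The numbers $\ell_i(\hat x_m)$ are positive. By Liouville's inequality, the quotients $\log\ell_i(\hat x_m)/\log t_m$ are bounded, so we may assume that they converge to numbers $w_i$. Condition (a) follows from $\|\hat x_m\|\asymp t_m$ and $\xi(\hat x_m)=1$.

Since there is no cancellation, $f(x_m)=t_m^{w(F)+o(1)}$ and $s_j(\hat x_m)=t_m^{w(s_j)+o(1)}$. We have $s_j(\hat x_m)\ge c+1$, and the indices in $J$ contribute at most $c/2$ to it. This gives (b). Finally $\|\hat x_m\|_{t_m}=t_m^{o(1)}$ and the points are ordinary, so $w$ is admissible by Lemma 4 ii).

ii) Take independent $v_1,\dots,v_N\in\mathbb Z^N$ with $\|v_i\|_t\le\lambda$ and $\xi(v_1)\ne0$. Since $w(\xi)=0$, we have $|\xi(v_i)|\ll\lambda$. The $n$ vectors $\xi(v_1)v_i-\xi(v_i)v_1$, $i\ge2$, are independent, lie in $\ker\xi$, and have norm $\ll\lambda^2$. So there is $r\asymp\lambda^2$, $r\ge1$, such that every point of $\{\xi=1\}$ is within $\|\cdot\|_t$-distance $r$ of an integer point of this hyperplane.

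Choose $i_0\in J$ with $w_{i_0}=0$. For a large constant $M$, put
$$p=e_{i_0}+Mr\sum_{i\notin J}t^{w_i}e_i .$$
Let $x\in\mathbb Z^n$ satisfy $\|\hat x-p\|_t\le2r$. By (b), $s_j(p)\gg Mr\,t^{w(s_j)}$, while $|s_j(\hat x-p)|\ll r\,t^{w(s_j)}$. The implied constants do not depend on $M$, so $x\in Q$ if $M$ is large enough. From $\|\hat x\|_t\ll r$ we get $f(x)\ll r^3t^{w(F)}$. For an index with $w_i=1$ we have $\ell_i(\hat x)\ge(M-2)rt$, so $\|x\|\gg t$.

To count such points, start from one within distance $r$ of $p$ and add the integer points of $\{h\in\ker\xi:\|h\|_t\le1\}$. Using the $\ell_i$, $i\ne i_0$, as coordinates on $\ker\xi$, we see that this body has volume $\gg t^{\bar w}$. ∎

We can now compute the order.

**Theorem 1.** *Suppose that in problem $P_D$ the set $D$ is infinite and $f$ is bounded below on $D$.*

*i) The order $\kappa(f,D)$ is rational and can be computed from $f$ and $P$.*

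*ii) If $\kappa(f,D)>0$, then $\#\{x\in D:f(x)\le T\}=T^{\rho+o(1)}$ as $T\to\infty$, where $\rho$ is rational and can be computed from $f$ and $P$.*

*Proof.* We use induction on $n$, assigning $\rho=0$ to finite sets. The exponent $\rho$ of a finite union is the largest exponent of its members. So it suffices to consider a normal pair and $D=Q\cap\mathbb Z^n$.

i) By Lemma 5 ii) and Lemma 4 i), $\kappa(f,D)\le w(F)$ for every $w\in W$. Together with Lemma 5 i), this gives

$$\kappa(f,D)=\min\Big\{\min_{\text{charts}}\ \min_{w\in W}w(F),\ \ \min_{H\in\mathcal H}\kappa(f,D\cap H)\Big\}, \tag{3}$$

where an empty minimum is $+\infty$. The function $w\mapsto w(F)$ is a maximum of linear forms with integer coefficients. So the first term is found by finitely many rational linear programs, and the second by induction.

ii) Now $w(F)>0$ on every $W$. Let $\rho$ be the largest of $0$, the exponents of the sets $D\cap H$ with $H\in\mathcal H$, and the numbers $\max_{w\in W}\bar w/w(F)$. The latter are values of linear fractional programs on rational polytopes, so $\rho$ is rational and computable. Lemma 5 ii) and the induction hypothesis give the lower bound $T^{\rho-o(1)}$.

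For the upper bound we need only count ordinary points. Since $\kappa(f,D)>0$, those with $f(x)\le T$ have norm at most $T^{O(1)}$. Classify them by a chart containing $\hat x$ and by the integers $\lfloor\log\ell_i(\hat x)\rfloor$. By Liouville's inequality there are $O((\log T)^N)$ classes.

Suppose that, for some $\varepsilon>0$ and a sequence $T_m\to\infty$, there is a class with more than $T_m^{\rho+\varepsilon}$ points. Let $x_m$ be a point of largest norm in it, and apply Lemma 5 i). Then $T_m\ge t_m^{w(F)+o(1)}$, and every point $x$ of the class has $\|\hat x\|_{t_m}\le t_m^{o(1)}$. Since $\lambda_N(t_m)\le t_m^{o(1)}$, at most $t_m^{\bar w+o(1)}\le T_m^{\rho+o(1)}$ integer points satisfy this bound. This is a contradiction. ∎

## 5. Coercivity concepts

Formula (3) does not yet decide coercivity, since a function of order zero might tend to infinity slowly. To exclude this we must replace the bound $\lambda_N(t)\le t^{o(1)}$ by a constant. The first step of the next proof is a form of the strictness of maps between semistable filtered spaces, as in [12].

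**Lemma 6.** *Let $(f,Q)$ be a normal pair such that $\partial_uf\not\equiv0$ for all $u\ne0$. If $w\in W$ and $w(F)=0$, then $\lambda_N(t)$ is bounded for $t\ge1$.*

*Proof.* For a tensor $\Psi$ of weight at most zero, let $\Psi_0$ denote its part of weight zero.

*Step 1: passing to weight zero preserves ranks.* By hypothesis, the linear map $\varphi(v)=(\partial_vF,\xi(v))$ is injective. Take a basis $v_1,\dots,v_N$ of $\mathbb Z^N$ with $\|v_i\|_t\asymp\lambda_i(t)$, and write $F(\cdot,\cdot,\cdot)$ for the polar form of $F$. One of the numbers $F(v_1,v_i,v_j)$, $\xi(v_1)$ is nonzero, and they have bounded denominators. As $w(F)=w(\xi)=0$, this gives
$$1\ll\lambda_1(t)\max\{1,\lambda_N(t)^2\}.$$
Hence all the minima are $t^{o(1)}$, and $\bar w=0$ by Minkowski's theorem.

The matrix $(t^{-w_i}\ell_i(v_j))$ now has entries of size at most $t^{o(1)}$ and a determinant of constant modulus. So the entries of its inverse are also at most $t^{o(1)}$. It follows that the coordinates of a fixed tensor $\Psi$ in the basis $(v_j)$ are at most $t^{w(\Psi)+o(1)}$. If $\Psi$ is rational, they have bounded denominators. Therefore

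$$w(\Psi)\ge0\quad\text{for every nonzero rational tensor }\Psi. \tag{4}$$

Let $\Phi$ be a rational linear map between sums of tensor spaces, of weight at most zero and of rank $r$. The part of weight zero of $\wedge^r\Phi$ is $\wedge^r\Phi_0$, and it is nonzero by (4). Thus $\Phi_0$ has rank $r$ too. In particular, $\varphi_0(v)=(\partial_vF_0,\xi_0(v))$ is injective.

*Step 2: the shape of $F_0$.* Define $E$ by $Ee_i=w_ie_i$, and let $V_\omega$ be its eigenspace for $\omega$. Write $p=(z,y,v)$, separating the coordinates with $w_i>0$, $w_i=0$ and $w_i<0$.

The forms $\xi$ and $s_j$ have nonnegative coefficients and nonnegative weights. So if $z$ and $y$ are positive and $v$ is arbitrary, then $t^Ep\in K$ for large $t$. Hence $F_0(p)=\lim F(t^Ep)\ge0$.

Listing the monomials of weight zero gives
$$F_0=G(y)+H_z(v,v)+B(z,z,v)+B'(z,y,v),$$
where $H_z$ is linear in $z$, and $B$, $B'$ are trilinear. Replace $z$ by $\tau z$ and let $\tau\to\infty$. We find $B(z,z,v)\ge0$ for all $v$, so this term vanishes. We then find $H_z(v,v)+B'(z,y,v)\ge0$ for all $v$. So $B'=0$, and $H_z$ is positive semidefinite for $z\ge0$.

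For $w_i>0$, all monomials of $H_{e_i}$ have weight $-w_i$. A semidefinite form involves a variable only if it involves its square. Hence $H_{e_i}$ involves only variables of weight $-w_i/2$. Thus $F_0$ is a sum of forms in separate variables, one on each of the *blocks*
$$V_0\qquad\text{and}\qquad V_\omega\oplus V_{-\omega/2}\quad(\omega>0).$$

For positive $z$, the kernel of $H_z$ is the intersection of the kernels of the $H_{e_i}$. The map $\varphi_0$ vanishes on this intersection, so $H_z$ is positive definite.

*Step 3: a central symmetry of $F$.* Let $\mathfrak g$ be the rational Lie algebra
$$\mathfrak g=\{X\in\operatorname{End}V:\ dF(p)[Xp]\equiv0,\ \ \xi\circ X=0\}.$$
Define $\mathfrak g_0$ in the same way from $F_0$ and $\xi_0$. By Step 1 these two kernels have the same dimension.

Every $X\in\mathfrak g_0$ preserves the blocks. To see this, let $X_{\alpha\beta}$ be its component from a block $\beta$ to a different block $\alpha$, and let $u$ be in the image of $X_{\alpha\beta}$. The terms of $dF_0(p)[Xp]$ which are quadratic in block $\alpha$ and linear in block $\beta$ give $\partial_uF_0=0$. Moreover $\xi_0(u)=0$, because $\xi_0\circ X=0$ and $\xi_0$ involves only the block $V_0$. So $\varphi_0(u)=0$, and $u=0$.

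Suppose now that $X\in\mathfrak g_0$ is homogeneous of positive weight. Since it preserves the blocks, it maps $V_\omega$ into $V_{-\omega/2}$ for $\omega>0$ and annihilates the other eigenspaces. Its defining equation becomes $H_z(v,Xz)\equiv0$. Definiteness gives $Xz=0$ for all positive $z$, so $X=0$.

Choose a basis of $\mathfrak g$ whose parts of highest weight are linearly independent. These parts lie in $\mathfrak g_0$, so they form a basis of it. We have just seen that their weights are at most zero. The sum of these weights is $w(\mathfrak g)$, which is nonnegative by (4). So they are all zero, and $X\mapsto X_0$ is an isomorphism of Lie algebras from $\mathfrak g$ onto $\mathfrak g_0$.

The map $E$ belongs to $\mathfrak g_0$ and commutes with every endomorphism which is homogeneous of weight zero. Hence the center of $\mathfrak g$ contains an element $Z$ with $Z_0=E$.

The matrix of $Z$ is block triangular with respect to the spaces $V_\omega$, with the distinct scalars $\omega$ on the diagonal. So $Z=hEh^{-1}$, where $h-\mathrm{Id}$ and $h^{-1}-\mathrm{Id}$ contain only terms of negative weight. The operator norms of $h$ and $h^{-1}$ for $\|\cdot\|_t$ are bounded. Therefore

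$$\|t^Zp\|_t\asymp\|p\|\qquad(p\in V,\ t\ge1). \tag{5}$$

*Step 4: units.* The identity and the rational points of the center of $\mathfrak g$ generate a commutative $\mathbb Q$-algebra of matrices. This algebra is the direct sum of its nilradical and of the subalgebra $\mathcal S$ of its semisimple elements. The latter is a product $\Bbbk_1\times\dots\times\Bbbk_r$ of number fields. Since $Z$ is diagonalizable, $Z\in\mathcal S\otimes\mathbb R$.

Let $V=V^1\oplus\dots\oplus V^r$ be the corresponding decomposition into rational subspaces, and let $\tau_j$ be the trace of $Z$ on $V^j$. By (5), $w(V^j)=-\tau_j$, so $\tau_j\le0$ by (4). Since $\sum\tau_j=\bar w=0$, all the $\tau_j$ vanish. Thus the component of $t^Z$ in each $\Bbbk_j\otimes\mathbb R$ has norm one.

The elements of $\mathcal S$ mapping $\mathbb Z^N$ into itself form an order. By Dirichlet's unit theorem, its units are cocompact in the group of elements of $\mathcal S\otimes\mathbb R$ whose components have norm $\pm1$. So there are $\gamma_t\in GL_N(\mathbb Z)$ with $\gamma_t=t^Z\beta_t$, where $\beta_t$ stays bounded. By (5), the columns of $\gamma_t$ are a basis of $\mathbb Z^N$ with bounded $\|\cdot\|_t$-norms. ∎

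**Theorem 2.** *Suppose that in problem $P_D$ the set $D$ is infinite and $f$ is bounded below on $D$. The following conditions are equivalent:*

*i) $f$ is coercive on $D$;*

*ii) $\kappa(f,D)>0$;*

*iii) there are $a,\theta>0$ and $b\in\mathbb R$ such that $f(x)\ge a\|x\|^\theta+b$ for all $x\in D$.*

*Proof.* Clearly ii) ⇒ iii) ⇒ i). We show by induction on $n$ that $f$ is not coercive when $\kappa(f,D)=0$. We may assume that $D=Q\cap\mathbb Z^n$ for a normal pair, and that the order is positive on the intersection of $D$ with every rational hyperplane.

Suppose first that $\partial_uf\equiv0$ for some $u\ne0$. We may take $u$ integral. If $u$ or $-u$ belongs to $Q_\infty$, then $f$ is constant on an infinite arithmetic progression in $D$, and we are done.

Otherwise, for $x\in D$, let $x'=x+ju$ with the largest integer $j$ such that $x'\in Q$. The points $x'$ lie within bounded distance of the facets, and hence on finitely many rational hyperplanes. Since $-u\notin Q_\infty$, we have $j\ll1+\|x'\|$, and so $\|x\|\ll1+\|x'\|$. As $f(x')=f(x)$, the order is zero on one of these hyperplanes, contrary to our assumption.

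Suppose now that there is no such $u$. By (3), some chart has a weight $w\in W$ with $w(F)=0$. Lemmas 6 and 5 ii) then give points of $D$ of arbitrarily large norm at which $f$ is bounded. ∎

At the upper end of the scale, the order is an integer and is attained.

**Theorem 3.** *Suppose that in problem $P_D$ the set $D$ is infinite, $f$ is bounded below on $D$, and $\kappa=\kappa(f,D)\ge1$. Then $\kappa\in\{1,2,3\}$ and $f$ is $\kappa$-supercoercive on $D$.*

*Proof.* We use induction on $n$. We may assume that $D=Q\cap\mathbb Z^n$ for a normal pair and that $Q$ is the convex hull of $D$. Then $Q=\operatorname{conv}X+Q_\infty$ for a finite set $X\subseteq D$. If $f_3>0$ on $Q_\infty\setminus\{0\}$, the assertion holds with $\kappa=3$.

Otherwise let $y\in Q_\infty\setminus\{0\}$ be a zero of $f_3$. Write $y=\sum c_ir_i$ with $c_i>0$ and $r_i\in Q_\infty\cap\mathbb Z^n$. The linear part of $a_y$ is nonnegative on $Q_\infty$ and vanishes at $y$, so it vanishes at every $r_i$. For $x\in D$, formula (1) gives
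$$f\Big(x+\sum\lceil tc_i\rceil r_i\Big)=a_y(x)\,t^2+O(t).$$
Hence $\kappa\le2$, and $\kappa=1$ if $a_y(x)=0$ for some such $x$ and $y$.

If this never happens, compactness gives $\varepsilon>0$ such that $a_y\ge2\varepsilon\|y\|^2$ on $X$, and therefore on $Q$, for all these $y$. By Lemma 1 ii), $f-\varepsilon\|x\|^2$ is bounded below on $Q$. The assertion then holds with $\kappa=2$.

It remains to consider $\kappa=1$. Suppose that $x_m\in D$, $\|x_m\|\to\infty$ and $f(x_m)/\|x_m\|\to0$. We shall deduce that $\kappa<1$.

By induction, each rational hyperplane contains only finitely many of the $x_m$. In particular, $Q$ contains balls about $x_m$ whose radii tend to infinity. Along a subsequence the $\hat x_m$ lie in one chart, and $\ell_i(\hat x_m)\asymp\|x_m\|$ for a generator $e_i=(0,y)$. As $F$ has nonnegative coefficients,
$$0\le\ell_i^{\,j}\,\partial_{e_i}^jF\le6F\qquad(j=1,2,3)$$
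on the chart. Thus $f_3(y)=0$, $a_y(x_m)\to0$ and $b_y(x_m)\to0$. The affine function $a_y$ is nonnegative on the growing balls, so $a_y\equiv0$. Consequently $b=b_y$ is nonnegative on $Q$.

Since $b\ge0$ on the balls and $b(x_m)\to0$, the form $b_2$ is positive semidefinite and $\nabla b(x_m)\to0$. So $b$ attains the minimum $0$ on an affine subspace $A$ parallel to $L=\ker b_2$. Moreover $b(x)\ll\operatorname{dist}(x,A)^2$ and $\operatorname{dist}(x_m,A)\to0$.

The space $L$ is defined over the real algebraic numbers. No nonzero integer form vanishes on it, since such a form would be bounded on the $x_m$. Also, no nontrivial nonnegative combination of the functions $s_j(\hat x)$ is constant on $A$. By Gordan's theorem there is $e\in L$ with $s_j(0,e)>0$ for all $j$.

By Liouville's inequality, $\|u|_L\|\gg\|u\|^{-d}$ for nonzero integer forms $u$. Put $\delta=1/(2d+2)$, let $B_R$ be the ball of radius $R$, and set
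$$C_R=(L\cap B_R)+B_{R^{-\delta}}.$$
The support function of $C_R$ at such a form $u$ is $R\|u|_L\|+R^{-\delta}\|u\|\gg R^\delta$. By Mahler's theorem, $C_R+\mathbb Z^n=\mathbb R^n$ for large $R$.

Apply this at the point $p+MRe$, where $p\in A$ is fixed and $M$ is a large constant. We obtain $x\in\mathbb Z^n$ with
$$\|x\|\ll R,\qquad\operatorname{dist}(x,A)\le R^{-\delta},\qquad x+B_1\subseteq Q.$$

By Dirichlet's approximation theorem, for arbitrarily large $t$ there is $h$ with $ty+h\in\mathbb Z^n$ and $\|h\|\ll t^{-1/n}$. Take $R=t^{1/4}$. The point $x+h+ty$ belongs to $D$ and has norm $\asymp t$. The value of $f$ there is
$$f(x+h)+t\,b(x+h)\ll t^{3/4}+t\,(t^{-\delta/4}+t^{-1/n})^2.$$
Hence $\kappa<1$, a contradiction. ∎

**Corollary 1.** *Suppose that in problem $P_D$ the set $D$ is infinite and $f$ is bounded below on $D$, and let $\kappa=\kappa(f,D)$. Then, on $D$:*

*i) $f$ is coercive if and only if $\kappa>0$;*

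*ii) $f$ is $k$-supercoercive, for $k\ge1$, if and only if $\kappa\ge k$;*

*iii) $f$ is supercoercive if and only if $\kappa\ge2$.*

*Moreover, there is an algorithm which, given any problem $P_D$ and a rational $k\ge1$, decides each property in Definition 1.*

*Proof.* The equivalences follow from Theorems 2 and 3. Finiteness of $D$ is decidable by Presburger arithmetic, and on a finite set the properties hold vacuously. Lower boundedness is decidable by [22, Theorem 1.2]. Alternatively, one can search in parallel for the covering of Lemma 3 and for a half-line violating the condition of Proposition 1. If $f$ is unbounded below, all the properties fail. Otherwise compute $\kappa$ by Theorem 1. ∎

We next show that there are no further restrictions on the order.

**Theorem 4.** *The orders of the problems $P_D$ with $D$ infinite and $f$ bounded below on $D$ are exactly the elements of $(\mathbb Q\cap[0,1])\cup\{2,3\}$.*

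*Proof.* Theorems 1 and 3 exclude all other values. The powers of $x$ on the nonnegative integers give $0,1,2,3$. Let $0<c<q$ be integers; we construct a problem of order $c/q$.

Take distinct primes $p_1,\dots,p_q>3$ and put $\alpha_i=p_i^{1/3}$. In the variables $x=(u_i,v_i,z_i)_{i\le q}$, let
$$f=\sum_{i=1}^q\big(u_i^3+p_iv_i^3+p_i^2z_i^3-3p_iu_iv_iz_i\big).$$
Let $A$ be the rational subspace on which $(u_1,\dots,u_q)$ is the list of values at $1,\dots,q$ of a polynomial of degree less than $q-c$. Put
$$P=\{x\in A:\ 0\le v_i\le u_i,\ \ 0\le z_i\le u_i,\ \ u_i\le2u_j\ \ \forall i,j\}.$$

Let $d_i$ be the vector $(1,\alpha_i^{-1},\alpha_i^{-2})$ in the $i$-th group of variables, and put $L=A\cap\bigoplus\mathbb Rd_i$. This space has dimension $q-c$, and codimension $2q$ in $A$. It contains $d=\sum d_i$, which is in the relative interior of $P$. Apply the identity
$$2(r^3+s^3+t^3-3rst)=(r+s+t)\big((r-s)^2+(s-t)^2+(t-r)^2\big)$$
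to the triples $(u_i,\alpha_iv_i,\alpha_i^2z_i)$. It gives

$$f(x)\asymp\|x\|\operatorname{dist}(x,L)^2\qquad(x\in P). \tag{6}$$

Let $S\subseteq A$ be a rational subspace with $s=\dim(S\cap L)>0$. An $s$-dimensional space of polynomials of degree less than $q-c$ has at most $q-c-s$ common zeros. So, for at least $s+c$ indices $i$, some algebraic vector of $S\cap L$ has a nonzero component along $d_i$.

The prime $p_i$ is unramified in the field generated by the other $\alpha_j$, so $X^3-p_i$ is irreducible over that field. Hence there are automorphisms of $\overline{\mathbb Q}$ which fix the other $\alpha_j$ and send $\alpha_i$ to either of its nonreal conjugates. Applying them, we see that the image of $S\otimes\mathbb C$ modulo $\bigoplus\mathbb Cd_j$ contains both nonreal conjugates of $d_i$. Therefore

$$\dim S-s\ge2(s+c). \tag{7}$$

Put $\theta=(q-c)/(2q)$. Extend an algebraic basis of $L$ to one of $A$. Take $w_i=1$ for the vectors in $L$ and $w_i=-\theta$ for the others, so that $\bar w=0$. By (7) and $s\le q-c$,
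$$w(S)=\theta(\dim S-s)-s\ge0,$$
and this is also true when $s=0$. The annihilator of $S$ has weight $w(S)+\bar w$, so $w$ is admissible. By Lemma 4 and Minkowski's theorem, all successive minima of $A\cap\mathbb Z^{3q}$ are $t^{o(1)}$ for the norm
$$\|x\|_t\asymp\max\{\|x\|/t,\ t^\theta\operatorname{dist}(x,L)\}.$$

Use the first minimum with $t=\|x\|^{1+\varepsilon}$ and let $\varepsilon\to0$. This gives $\operatorname{dist}(x,L)\ge\|x\|^{-\theta-o(1)}$ on $D$. The last minimum gives integer points within $\|\cdot\|_t$-distance $t^{o(1)}$ of $t^{1+\varepsilon}d$. They lie in $P$, and show that the exponent $\theta$ cannot be lowered. By (6), $\kappa(f,D)=1-2\theta=c/q$. ∎

The last example shows that the bound on the degree is necessary.

**Example 2.** By Matiyasevich's theorem [15], no algorithm decides whether a system of quadratic equations $q_j(x)=0$ with integer coefficients has a solution in $\mathbb Z^n$. Let $\tilde q_j(X,t)=t^2q_j(X/t)$. On $\mathbb Z^{2n+1}$ consider the nonnegative quartic
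$$g(x,X,t)=\sum_j\tilde q_j(X,t)^2+\|X-tx\|^2+\|x\|^4 .$$
If $x$ solves the system, then $g(x,tx,t)$ does not depend on $t$, so $g$ is not coercive.

Suppose that there is no solution. If $g\le\varepsilon|t|^{4/3}$, then
$$\|x\|\le\varepsilon^{1/4}|t|^{1/3},\qquad\|X/t-x\|\le\varepsilon^{1/2}|t|^{-1/3},\qquad |q_j(X/t)|\le\varepsilon^{1/2}|t|^{-4/3}.$$
For small $\varepsilon$ and large $|t|$ this forces $|q_j(x)|<1$ for all $j$, which is impossible. Hence $|t|\ll1+g^{3/4}$. Since $\|x\|\le g^{1/4}$ and $\|X\|\le|t|\,\|x\|+g^{1/2}$, we get $\|(x,X,t)\|\ll1+g$. So $g$ is strictly coercive.

Thus coercivity and strict coercivity are undecidable for quartics, even for sums of squares without linear constraints.

**Remark 2.** The results have the following limits.

i) In Theorem 2 iii), every $\theta\in(0,\kappa)$ is allowed. When $0<\kappa<1$, we do not claim that $\theta=\kappa$ is allowed.

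ii) In that range, the constants $a$ and $b$ come from the Subspace Theorem, and our proof does not compute them. The algorithm therefore recognizes that all level sets are finite without producing a minimum point.

iii) Theorem 2 decides whether every level set is bounded. For a noncoercive objective, it does not decide whether the set of minimum points is bounded.

## References

1. A. A. Ahmadi and J. Zhang, "On the complexity of testing attainment of the optimal value in nonlinear optimization", arXiv:1803.07683, 2018.
2. V. G. Andronov, E. G. Belousov and V. M. Shironin, "On solvability of the problem of polynomial programming" (in Russian), *Izv. Akad. Nauk SSSR, Tekhn. Kibernet.*, no.4, pp.194-197, 1982.
3. A. Auslender, "Existence of optimal solutions and duality results under weak conditions", *Math. Program.*, Vol.88, pp.45-59, 2000.
4. T. Bajbar and O. Stein, "Coercive polynomials: stability, order of growth, and Newton polytopes", *Optimization*, Vol.68, pp.99-124, 2019.
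5. E. Breuillard and N. de Saxcé, "A subspace theorem for manifolds", arXiv:2101.04055, 2021.
6. S. Bundfuss and M. Dür, "Algorithmic copositivity detection by simplicial partition", *Linear Algebra Appl.*, Vol.428, pp.1511-1523, 2008.
7. R. Cambini and L. Carosi, "Coercivity concepts and recession functions in constrained problems", Report n.185, Dipartimento di Statistica e Matematica Applicata all'Economia, Università di Pisa, 2000.
8. J. W. S. Cassels, *An Introduction to the Geometry of Numbers*, Springer, Berlin, 1959.
9. A. Del Pia, "A geometric characterization of unbounded integer cubic optimization problems via thin rays", arXiv:2511.02983, version of September 2026.
10. A. Del Pia, R. Hildebrand, R. Weismantel and K. Zemmer, "Minimizing cubic and homogeneous polynomials over integers in the plane", *Math. Oper. Res.*, Vol.41, pp.511-530, 2016.
11. J.-H. Evertse and R. G. Ferretti, "A further improvement of the quantitative Subspace Theorem", *Ann. of Math.*, Vol.177, pp.513-590, 2013.
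12. G. Faltings and G. Wüstholz, "Diophantine approximations on projective spaces", *Invent. Math.*, Vol.116, pp.109-138, 1994.
13. R. G. Jeroslow, "There cannot be any algorithm for integer programming with quadratic constraints", *Oper. Res.*, Vol.21, pp.221-224, 1973.
14. D. Klatte, "On a Frank-Wolfe type theorem in cubic optimization", *Optimization*, Vol.68, pp.539-547, 2019.
15. Yu. V. Matiyasevich, *Hilbert's Tenth Problem*, MIT Press, Cambridge, 1993.
16. T.-S. Phạm, "Tangencies and polynomial optimization", arXiv:1902.06041, 2019.
17. W. M. Schmidt, "Norm form equations", *Ann. of Math.*, Vol.96, pp.526-551, 1972.
18. A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.
19. J. L. Thunder, "Decomposable form inequalities", *Ann. of Math.*, Vol.153, pp.767-804, 2001.
20. P. Vojta, "A refinement of Schmidt's subspace theorem", *Amer. J. Math.*, Vol.111, pp.489-518, 1989.
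21. L. Wei, "Cubic optimization over three nonnegative integers is NP-hard", arXiv:2611.07269, 2026.
22. "Cubic integer programming: unboundedness and the size of optimal solutions", arXiv:2612.15838, 2026.
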